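\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\tras}{^{\mathsf T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\wbeta}{\widehat{\boldsymbol{\beta}}}
\newcommand{\wtX}{\widetilde{X}}
\newcommand{\convprob}{\stackrel{p}{\longrightarrow}}
\newcommand{\convdist}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\noi}{\medskip\noindent}
\newcommand{\fin}{\hfill$\square$}

\begin{document}

\title{A short proof of asymptotic normality in partially linear models on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the model $y=\bx\tras\bbeta+g(t)+\varepsilon$, where $t$ lies on a Riemannian manifold. We give a short, self-contained proof of the theorem of Gonz\'alez-Manteiga, Henry and Rodriguez on the asymptotic normality of the kernel least squares estimator of $\bbeta$. The proof consists of two bounds on the smoothing matrix and a computation of second moments. It covers the whole stated range of bandwidths, including dimensions two and three, where the original remainder bounds do not suffice. Two conditions on the design are used in the original proof but are missing from its statement. We show that neither can be omitted in general, and we remove one of them for kernels that are positive at the origin.
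\end{abstract}

\noindent{\em Key words and phrases:} Asymptotic normality, Kernel smoothing, Partially linear models, Riemannian manifolds.

\section{Introduction}

Partially linear models go back to \cite{eng}, and kernel estimators of their linear part were shown to be asymptotically normal in \cite{rob} and \cite{sp}. Gonz\'alez-Manteiga, Henry and Rodriguez \cite{ghr} allowed the nonparametric covariate to lie on a $d$-dimensional Riemannian manifold, using the kernel weights of \cite{bp}. Their main result, Theorem 3.1, states asymptotic normality for bandwidths with $nh^4\to0$ and $nh^d/\log n\to\infty$. A robust version on compact manifolds was studied in \cite{hr} by entropy methods, assuming uniform rates for the nonparametric estimators.

The proof in \cite{ghr} derives uniform almost sure rates for the smoothers from earlier papers, and then follows \cite{av} to bound eleven remainder terms. Several of these bounds are $O(h^{-d}\log^2n)$. This is $o(\sqrt n)$ only if $nh^{2d}/\log^4n\to\infty$, which is incompatible with $nh^4\to0$ when $d\ge2$. So that argument does not reach the sphere or the cylinder.

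Our purpose is to prove the theorem more simply, and for all the stated bandwidths. Let $W$ be the smoothing matrix and $S=I-W$. A local average changes a Lipschitz function by $O(h)$, so the product of two biases is at most of order $nh^2$, and $nh^2=o(\sqrt n)$ is exactly the hypothesis $nh^4\to0$. For the noise, we move $S$ from the errors onto the regressors and show that $S\tras SX$ is close, in Euclidean norm, to the matrix of the true residuals $\bx_i-E(\bx_i|t_i)$. No rate is required in this step. We therefore need no uniform convergence rate, second-order bias expansion, trimming, $U$-statistic or covering number. Apart from the law of large numbers and the central limit theorem, the only probabilistic result quoted is Chernoff's inequality.

Several ingredients are classical. The matrix formulation is that of \cite{sp}. Lipschitz bias bounds and bounded column sums, the latter as a hypothesis on the weights, appear in \cite{hlg}. The closest arguments are the conditional moment calculations of \cite{dn} and \cite{cjn} for series estimators, which also reduce the bias to a product. There $S$ is an orthogonal projection, so $S\tras S=S$ and $S$ is a contraction. Kernel smoothers have neither property in general, and Lemma A.1 is what replaces them. The proof of Theorem 3.2 is an integral form of the covering arguments used for universal consistency in \cite{stone}, \cite{dw} and \cite{ss}.

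Section \ref{est} recalls the estimator and the geometry. Section \ref{asymp} states the results, together with the two design conditions that are implicit in \cite{ghr}. Section \ref{ex} illustrates these conditions and shows that the statement is false without them. The Appendix contains the proofs.

\section{Estimators}\label{est}

\subsection{Model and estimators}

The observations $(y_i,\bx_i,t_i)\in\real\times\real^p\times M$, $1\le i\le n$, are independent copies of $(y,\bx,t)$ and satisfy
\begin{equation}\label{model}
y_i=\bx_i\tras\bbeta+g(t_i)+\varepsilon_i,\qquad \bx_i=\bphi(t_i)+\eta_i .
\end{equation}
Here $\varepsilon_i$ has mean zero and is independent of $(\bx_i,t_i)$, and $\bphi(\tau)=(\phi_1(\tau),\dots,\phi_p(\tau))\tras$ is the mean of the conditional law of $\bx$ given $t=\tau$. Thus $E(\eta_i|t_i)=0$.

Let $Y$, $G$ and $\varepsilon$ now denote the vectors with entries $y_i$, $g(t_i)$ and $\varepsilon_i$. Let $X$, $\Phi$ and $\eta$ be the $n\times p$ matrices with rows $\bx_i\tras$, $\bphi(t_i)\tras$ and $\eta_i\tras$. With the matrix $W=(w_{ij})$ defined in (\ref{weights}) below, put $S=I-W$ and $\wtX=SX$. The estimator of \cite{ghr} is the least squares fit of $SY$ on $\wtX$,
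\[
\wbeta=(\wtX\tras\wtX)^{-1}\wtX\tras SY .
\]

\subsection{Kernel smoothing on Riemannian manifolds}

\subsubsection{Preliminaries}

The manifold $M$ has dimension $d$, is complete, has no boundary and has positive injectivity radius. We write $\rho$ for its distance, $\nu$ for its volume and $B(s,r)$ for its closed balls. The volume density $\theta_s(t)$ is the density of $\nu$ in normal coordinates centered at $s$; see \cite{besse}. By this definition, for $r$ below the injectivity radius and measurable $F\ge0$,
\begin{equation}\label{polar}
\int_{B(s,r)}\frac{F(\rho(s,t))}{\theta_s(t)}\,d\nu(t)=\int_{\{\bu\in\real^d:\ \|\bu\|\le r\}}F(\|\bu\|)\,d\bu .
\end{equation}
The function $(s,t)\mapsto\theta_s(t)$ is continuous near the diagonal and equals $1$ on it. Hence, given a compact set $M_0$ and an open set $U_0\supset M_0$, we can fix $\delta>0$ below the injectivity radius so that the compact set $M_\delta=\{t:\rho(t,M_0)\le\delta\}$ lies in $U_0$ and
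\begin{equation}\label{theta}
1/2\le\theta_s(t)\le2\qquad\text{for } s\in M_0,\ \rho(s,t)\le\delta .
\end{equation}

\subsubsection{The weights}

Given a kernel $K$ and a bandwidth $h=h_n$, let $k(s,t)=K(\rho(s,t)/h)/\theta_s(t)$ for $\rho(s,t)\le h$, and $k(s,t)=0$ otherwise. The weights of \cite{bp} at the sample points are
\begin{equation}\label{weights}
w_{ij}=\frac{k(t_i,t_j)}{D_i},\qquad D_i=\sum_{j=1}^nk(t_i,t_j).
\end{equation}
If $D_i>0$, the $i$-th row of $W$ is a probability vector carried by $\{j:\rho(t_i,t_j)\le h\}$.

\section{Asymptotic behavior}\label{asymp}

The hypotheses listed in \cite{ghr} are the following.

\begin{enumerate}
\item[$H1.$] The density $f$ of $t$ with respect to $\nu$ is bounded. On a compact set $M_0$ we have $\inf_{M_0}f=A>0$ and $\inf_{s,t\in M_0}\theta_s(t)>0$.
\item[$H2.$] $nh^4\to0$ and $nh^d/\log n\to\infty$.
\item[$H3.$] $K$ is nonnegative and Lipschitz on $[0,\infty)$, vanishes outside $[0,1]$, and $\int_{\real^d}K(\|\bu\|)\,d\bu=1$.
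\item[$H4.$] $g,\phi_1,\dots,\phi_p$ are $C^2$ on an open set $U_0\supset M_0$.
\item[$H5.$] The errors $\varepsilon_i$, $\eta_{ij}$ are independent and have finite moments of some order $r\ge3$. Moreover $\sigma_\varepsilon^2=E\varepsilon_1^2>0$, and $\Sigma=E(\eta_1\eta_1\tras)$ is positive definite.
\end{enumerate}
The two further moment conditions on $K$ in \cite{ghr} follow from $H3$. The proof in \cite{ghr} also takes $H1$ to include the following, which we write separately.
\begin{enumerate}
\item[$H0.$] (a) $P(t\in M_0)=1$.\quad (b) For some $a>0$, $E\,k(s,t)\ge ah^d$ for all $s\in M_0$ and all large $n$.
\end{enumerate}

\noi\textbf{Remark 3.1.} Part (a) is used in Lemma A.1 of \cite{ghr}, where bounds over $M_0$ are applied at every sample point. Part (b), with $a=A$ and for all $s\in M$, is display (5) of that paper, where it is asserted on the strength of $H1$. Both parts do follow from $H1$ and $H3$ when $M_0=M$. In general they do not, and Section \ref{counter} shows that the theorem is false if either is deleted.

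\noi\textbf{Theorem 3.1.} {\sl Under $H0$ to $H5$, the estimator $\wbeta$ is well defined with probability tending to one, and
\[
\sqrt n(\wbeta-\bbeta)=\Sigma^{-1}\frac1{\sqrt n}\sum_{i=1}^n\eta_i\varepsilon_i+o_p(1)\convdist N(0,\sigma_\varepsilon^2\Sigma^{-1}).
\]}

For the usual kernels, all that matters about the design is that it is confined to a compact set.

\noi\textbf{Theorem 3.2.} {\sl If $K(0)>0$, then Theorem 3.1 holds without $H0$(b) and $H1$, for any law of $t$ carried by the compact set $M_0$. In this case $H2$ may be weakened to $nh^4\to0$ and $nh^d\to\infty$.}

\noi\textbf{Remark 3.2.} The proofs use only one continuous derivative in $H4$ and two moments in $H5$. The components of $\eta_i$ may be dependent, and their conditional variances given $t_i$ may be unbounded.

\section{Examples}\label{ex}

Nothing in this section is used in the proofs.

\subsection{Designs that satisfy $H0$}

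If $M_0=M$, as for a density bounded below on the sphere, then (\ref{polar}) gives $E\,k(s,t)\ge Ah^d$. If $t$ is carried by a cylinder $M_0=S^1\times[-2,2]$, then half of every small ball centered in $M_0$ lies in $M_0$, and $H0$ holds with $a=A/2$. The quadratic kernel used in the numerical work of \cite{ghr} has $K(0)>0$, so by Theorem 3.2 part (b) need not be checked for it.

\subsection{Neither part of $H0$ can be omitted}\label{counter}

\noindent\textbf{Part (b).} Let $M=\real^2$, let $t$ be uniform on $M_0=\{(u,v):0\le u\le1,\ 0\le v\le u^3\}$, and let $K(0)=0$. Then $H0$(a) and $H1$ hold. The first coordinate of $t$ has distribution function $u^4$, so its two smallest sample values satisfy
\[
n^{1/4}(u_{(2)}-u_{(1)})\convdist(e_1+e_2)^{1/4}-e_1^{1/4}>0,
\]
where $e_1,e_2$ are independent standard exponential variables. Under $H2$ we have $n^{1/4}h\to0$. Thus, with probability tending to one, the leftmost sample point has no other within distance $h$. Its denominator is then $D_i=K(0)=0$, and $\wbeta$ is not defined.

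\noi\textbf{Part (a).} Take $M=\real$, $M_0=[0,1]$, $p=1$, $g(t)=\phi_1(t)=e^t$, $K(u)=(1-u)_+$ for $u\ge0$, and $h=n^{-1/3}$. Let $t_i,\varepsilon_i,\eta_i$ be independent, with $t_i$ standard Cauchy and the errors standard normal. Then $H0$(b) and $H1$ to $H5$ hold.

Two events have probability tending to one. First, by the union bound, no distance $|t_i-t_j|$ with $i\ne j$ is within $n^{-3}$ of $0$ or of $h$. Second, two sample points in $[n^{1/4},2n^{1/4}]$ are within $h$ of each other, since this interval has length $n^{7/12}h$ and contains of the order of $n^{3/4}$ points. On these events, let $t_i$ be the largest sample point that has another one, $t_j$, within distance $h$. All the neighbors of $t_i$ lie to its left, and $w_{ij}\ge n^{-4}$. Hence
\[
(SG)_i\ge w_{ij}(e^{t_i}-e^{t_j})\ge n^{-7}\exp(n^{1/4}-1).
\]
Each row of $S$ has squared norm at most $2$, so $\|S\eta\|$ and $\|S\varepsilon\|$ are $O_p(\sqrt n)$, which is negligible compared with $\|SG\|$. Therefore the estimator is not even consistent:
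\[
\wbeta-\bbeta=\frac{(SG+S\eta)\tras(SG+S\varepsilon)}{\|SG+S\eta\|^2}\convprob1 .
\]

\appendix
\section{Appendix}

We write $\|\cdot\|$ for the square root of the sum of the squared entries of a vector or matrix, and $\|\cdot\|_\infty$ for the largest absolute entry. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the sample. Let $T=(t_1,\dots,t_n)$ and $b=2\sup K$, and take $n$ so large that $2h\le\delta$. By $H0$(a) and (\ref{theta}),
\begin{equation}\label{k}
0\le k(t_i,t_j)\le b,\qquad k(t_i,t_j)\le4\,k(t_j,t_i).
\end{equation}
We use Chernoff's inequality in the following form \cite[Theorem 1.1]{dp}: a sum $Z$ of independent variables with values in $[0,b]$, with $EZ=\mu$, satisfies $P(|Z-\mu|>\mu/2)\le2e^{-\mu/(12b)}$.

\noi{\sl Lemma A.1: Under $H0$ to $H3$ there are events $\Omega_n$, determined by $T$, with $P(\Omega_n)\to1$, on which every $D_i$ is positive and
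\begin{equation}\label{two}
\max_j\sum_iw_{ij}\le C,\qquad\sum_{i,j}w_{ij}^2\le Ch^{-d}.
\end{equation}}

\noindent{\sl Proof of Lemma A.1:} Given $t_i$, the variable $D_i-K(0)$ is a sum of $n-1$ independent terms in $[0,b]$. By $H0$(b) and (\ref{polar}), the mean of each term lies between $ah^d$ and $h^d\sup f$. By Chernoff's inequality and $nh^d\to\infty$, for suitable $c$ and $C$ the event
\[
\Omega_n=\{c\,nh^d\le D_i\le Cnh^d\ \text{ for all } i\}
\]
fails with probability at most $2n\exp\{-a(n-1)h^d/(12b)\}$. This tends to zero by $H2$. On $\Omega_n$, (\ref{k}) gives
\[
\sum_iw_{ij}\le\frac{4D_j}{\min_iD_i}\le C,\qquad
\sum_{i,j}w_{ij}^2\le\sum_i\max_jw_{ij}\le\sum_i\frac b{D_i}\le Ch^{-d}.\tag*{$\square$}
\]

From now on we work on $\Omega_n$, and $E_nZ$ stands for $E(Z\,1_{\Omega_n})$.

\noi{\sl Lemma A.2: Under $H0$ to $H5$,
\begin{enumerate}
\item[(i)] $\|SG\|_\infty+\|S\Phi\|_\infty\le Ch$;
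\item[(ii)] $\|S\tras z\|_\infty\le C\|z\|_\infty$ and $\|S\tras z\|\le C\|z\|$ for every $z\in\real^n$;
\item[(iii)] $\|W\eta\|+\|W\tras\eta\|=o_p(\sqrt n)$.
\end{enumerate}}

\noindent{\sl Proof of Lemma A.2:} (i) We have $(SG)_i=\sum_jw_{ij}(g(t_i)-g(t_j))$. If $w_{ij}\ne0$, then $t_i$ and $t_j$ are joined by a geodesic of length at most $h$. It lies in $M_\delta$, where the gradient of $g$ is bounded. The same applies to each $\phi_l$.

(ii) It is enough to treat $W\tras$. The first inequality is the column bound in (\ref{two}). For the second, that bound, the Cauchy--Schwarz inequality and $\sum_jw_{ij}=1$ give
\[
\|W\tras z\|^2=\sum_j\Big(\sum_iw_{ij}z_i\Big)^2\le C\sum_j\sum_iw_{ij}z_i^2=C\|z\|^2 .
\]

(iii) Let $v_j=E(\|\eta_j\|^2\,|\,t_j)$ and $q_j=\sum_i(w_{ij}^2+w_{ji}^2)$. By (\ref{two}) and $w_{ij}\le1$, we have $q_j\le C$ and $\sum_jq_j\le Ch^{-d}$. Given $T$, the $\eta_j$ are independent and centered. So, for every $\lambda>0$,
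\[
\frac1nE_n\big(\|W\eta\|^2+\|W\tras\eta\|^2\big)=\frac1nE_n\sum_jq_jv_j\le\frac{C\lambda}{nh^d}+C\,E\big(v_1\,1_{\{v_1>\lambda\}}\big).
\]
Let $n\to\infty$ and then $\lambda\to\infty$, using $Ev_1<\infty$. \fin

\noi{\sl Proof of Theorem 3.1:} By Lemma A.2, both matrices
\[
\wtX-\eta=S\Phi-W\eta\qquad\text{and}\qquad\Delta:=S\tras\wtX-\eta=S\tras(\wtX-\eta)-W\tras\eta
\]
have norm $o_p(\sqrt n)$. Since $n^{-1}\eta\tras\eta\convprob\Sigma$, the first of these facts gives $n^{-1}\wtX\tras\wtX\convprob\Sigma$. In particular, $\wbeta$ is defined with probability tending to one. By (\ref{model}),
\[
\wtX\tras\wtX(\wbeta-\bbeta)=\wtX\tras S(\varepsilon+G)=\eta\tras\varepsilon+\Delta\tras\varepsilon+\eta\tras S\tras SG+(S\Phi)\tras SG .
\]
The last three terms are $o_p(\sqrt n)$, for the following reasons.
\begin{itemize}
\item $\Delta$ is a function of $(X,T)$, which is independent of $\varepsilon$. Hence $E(\|\Delta\tras\varepsilon\|^2\,|\,X,T)=\sigma_\varepsilon^2\|\Delta\|^2=o_p(n)$, and the conditional Chebyshev inequality applies.
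\item $S\tras SG$ is a function of $T$, and its entries are at most $Ch$ in absolute value by (i) and (ii). Conditioning on $T$ gives $E_n\|\eta\tras S\tras SG\|^2\le Cnh^2\,E\|\eta_1\|^2=o(n)$.
\item By (i), $\|(S\Phi)\tras SG\|\le Cnh^2$, which is $o(\sqrt n)$ because $nh^4\to0$.
\end{itemize}
Finally, $\eta\tras\varepsilon=\sum_i\eta_i\varepsilon_i$ is a sum of i.i.d.\ centered vectors with covariance $\sigma_\varepsilon^2\Sigma$. The central limit theorem and Slutsky's lemma complete the proof. \fin

\noi{\sl Proof of Theorem 3.2:} Conditions $H0$(b) and $H1$, and the logarithm in $H2$, were used only to obtain Lemma A.1. We show that when $K(0)>0$, (\ref{two}) holds for all points $t_1,\dots,t_n\in M_0$. Note that $D_i\ge K(0)>0$.

Choose $\kappa\in(0,1/2)$ with $K\ge K(0)/2$ on $[0,2\kappa]$, and let $B_i=B(t_i,\kappa h)$. If a point $z\in M$ lies in exactly $m\ge1$ of these balls, their centers are within $2\kappa h$ of one another, so each of them has $D_i\ge mK(0)/4$. Hence
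\[
\sum_i\frac{1_{B_i}(z)}{D_i}\le\frac4{K(0)}\qquad\text{for all } z\in M .
\]
By (\ref{polar}) and (\ref{theta}), a ball of radius $r\le\delta$ centered in $M_0$ has volume between $cr^d$ and $Cr^d$. Integrating the last display over a measurable set $V$ therefore gives
\[
\sum_{i:\,B_i\subset V}\frac1{D_i}\le Ch^{-d}\,\nu(V).
\]
The set $V=B(t_j,2h)$ contains $B_i$ whenever $w_{ij}\ne0$, and $w_{ij}\le b/D_i$. This gives the first bound in (\ref{two}). The set $V=M_\delta$ contains every $B_i$, and $\sum_jw_{ij}^2\le b/D_i$. This gives the second. \fin

\end{document}
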